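\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Parameter identification in hidden Markov choice models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A customer in the Markov chain choice model remembers only the product
currently desired. This work gives the customer a hidden state with $k\ge2$
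values, which may change during the search. The resulting models include
mixtures of $k$ Markov chain choice models and, as $k$ grows, all random
utility models. The main result is that exact choice probabilities for
assortments of sizes two and three identify almost every such model on $n$
products, up to a change of basis of the hidden states, once
$n\ge 2k^2+O(k^{5/3})$. They identify almost no model when $n<2k^2$. For
assortments of size at most $2t+2\le n$, the threshold on $n$ is of order
$tk^{1/t}$. A second result is a polynomial-time recovery algorithm that uses
assortments of size $\Theta(k\log k)$. It needs an observable rank condition,
which holds for almost every model and for almost every mixture of $k$ Markov
chain choice models. Exceptions are unavoidable: there are models with $k=2$
that agree on every assortment except the one containing all products.
\end{abstract}

\section{Introduction}

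A seller who can display only a few products at a time would like to predict
demand for assortments that have never been offered. Whether this is possible
depends on the choice model. For unrestricted random utility models, exact
prediction requires data from exponentially many assortments \citep{ckt-soda}.
It is therefore natural to ask how rich a model can be while still being
determined by small assortments.

In the Markov chain choice model (MCCM) of \citet{bgg}, a customer walks at
random among the products until finding one that is offered or giving up.
\citet{gh} showed that assortments of sizes two and three identify this model.
Later work has addressed its estimation by expectation-maximization \citep{st},
during online assortment selection \citep{llhs}, and from panel data
\citep{abl}. The argument of \citeauthor{gh} depends on the customer having no
memory: all customers who reach a product behave alike from then on, so their
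behavior can be read off from a difference of two choice probabilities. The
same assumption limits the model. An MCCM has no means of recording a
customer's segment, remaining patience, or earlier interest in a brand. Even a
mixture of two logit models on three products need not be an MCCM
\citep[see, e.g.,][Appendix~G.3]{accf}.

In this paper, the customer carries one of $k$ hidden states, which affects the
walk and evolves with it. Every random utility model has this form for some
$k$. We prove that pairs and triples still identify a generic model when the
number $n$ of products is at least $(2+o(1))k^2$, and that the constant $2$ is
optimal. For each even size limit $2t+2\ge4$, we find the corresponding
threshold on $n$ up to an absolute constant factor. In particular, generic
models with polynomially many hidden states are identified by assortments of
bounded size. These are uniqueness results. With somewhat larger assortments,
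whose size does not depend on $n$, we also give an efficient recovery algorithm
under a rank condition.\footnote{All results concern exact choice
probabilities. Sampling error and the need for genericity are discussed in
Section~\ref{sec:discussion}.}

Other models known to be identified by assortments of size at most three
include mixtures of two logit models, under suitable conditions
\citep{ckt-icml,tang}, and the correlated probit model \citep{cdfm}. Our
statements are modeled on the generic identification and spectral learning
results for hidden Markov models \citep{amr,hkz,hgkd}. Those results use
observed trajectories, whose past and future are independent given the present
state. A seller sees only the last product of a walk, which may have revisited
other products any number of times, so different proofs are needed.

\section{Model and notation}

Let $\cN:=\{1,\dotsc,n\}$ be the set of products. Throughout, $n\ge3$ and
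$k\ge2$. A \emph{$k$-state model} is a Markov chain whose states are the pairs
$(i,s)\in\cN\times\{1,\dotsc,k\}$ and an absorbing ``no purchase'' state. Its
initial probabilities form a row vector $\lambda$ with blocks
$\lambda_i\in\R^{1\times k}$. Its transition probabilities form a matrix $\rho$
with blocks $\rho_{ij}\in\R^{k\times k}$. We require the following.
\begin{enumerate}
\item The vector $\lambda$ and the rows of $\rho$ are non-negative with sums at
most one. The remaining probability goes to ``no purchase''.
\item The spectral radius of $\rho$ is less than one, so every search ends.
\item $\rho_{ii}=0$ for all $i$. This loses no generality, since moves within a
product can be removed by replacing $\rho_{ij}$ with
$(I-\rho_{ii})^{-1}\rho_{ij}$ for $j\ne i$.
\end{enumerate}
When $S\subseteq\cN$ is offered, the customer buys the first product of $S$
that the chain visits, if there is one. The probability of buying $j\in S$ is
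$\pi(j,S)$. The hidden state $s$ is never observed.

Taking $k=1$ would give the MCCM. A \emph{mixture} of $k$ MCCMs is the case in
which every $\rho_{ij}$ is diagonal. A customer who gives up after $k$ attempts
is obtained by letting $s$ count the attempts. A distribution over $k$
preference lists is obtained by letting $s$ name the list, so every random
utility model is a $k$-state model for some $k$.

Let $\one$ be the all-ones column vector. A \emph{change of basis} is a
collection $T=(T_i)_{i\in\cN}$ of invertible real $k\times k$ matrices with
$T_i\one=\one$. It acts by
\[
  \lambda_i\mapsto\lambda_iT_i,\qquad \rho_{ij}\mapsto T_i^{-1}\rho_{ij}T_j .
\]
Parameters related in this way are \emph{equivalent}. By
Lemma~\ref{lem:hitting} below, they give the same choice probabilities for all
assortments, so no experiment can separate them. A family of assortments
\emph{identifies} a model if every $k$-state model with the same choice
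probabilities on that family is equivalent to it.

A model is \emph{generic} if its $nk+n(n-1)k^2$ parameters are algebraically
independent over $\Q$. Almost every model is generic. A \emph{generic mixture}
is defined in the same way, using only the parameters of a mixture. Subtracting
the $nk(k-1)$ degrees of freedom in $T$ from the number of parameters leaves
\[
  d(n):=n(n-2)k^2+2nk .
\]
A subscript $S$ selects the blocks of a vector, or the principal block
submatrix of a matrix, belonging to the products in $S$. We write $\diag(A)$
for the block-diagonal part of $A$.

\section{Main results}

The first theorem says when small assortments identify a generic model. The
competing model in the definition of identification is arbitrary.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following hold for every
generic $k$-state model on $n$ products.
\begin{enumerate}
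\item[(a)] If $n\ge 2k^2+ck^{5/3}$, then the assortments of sizes two and three
identify the model. A fixed family of $O(n^2k^2)$ of them is enough.
\item[(b)] If $t\ge1$ is an integer and $n>25(2t+3)\lceil(2k)^{1/t}\rceil$,
then the assortments of size at most $2t+2$ identify the model.
\item[(c)] No family $\cS$ with $\sum_{S\in\cS}|S|<d(n)$ identifies the model.
In particular, the assortments of size at most three fail if $n<2k^2$, and
those of size at most $2t+2$ fail if $2t+2\le n<tk^{1/t}/2$.
\end{enumerate}
\end{theorem}

For example, let $k=\lceil n^\gamma\rceil$ with $\gamma>0$ fixed and $n$ large.
Then the least size limit that identifies a generic model lies between
$2\gamma+2$ and $2\lfloor\gamma\rfloor+4$. Taking $t=\lceil\log_2(2k)\rceil$
shows that size $O(\log k)$ suffices as soon as $n$ exceeds a constant multiple
of $\log k$.

To state the second theorem, let $p(S)\in\R^{1\times n}$ have entries
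$\pi(j,S)$ for $j\in S$ and zeros elsewhere. For $W\subseteq M\subseteq\cN$,
define the \emph{cube}
\[
  \cQ(M,W):=\{M\sm U: U\subseteq W\}.
\]
Its \emph{facets} are the cubes $\cQ(M,W\sm\{l\})$ and
$\cQ(M\sm\{l\},W\sm\{l\})$ for $l\in W$. We will see that the affine hull of
$\{p(S):S\in\cQ(M,W)\}$ has dimension at most $k|W|$. The cube is \emph{full}
if equality holds.

Let $w\ge2$ be the least integer with $2^{w-1}\ge(2k+1)(w-1)$, and put
$m:=(k+1)w=\Theta(k\log k)$. For $n\ge m$, partition $\cN$ into \emph{parts}
with sizes in $[m,2m)$. A \emph{window} is a part or a union of two parts. In
each window $M$, fix $O(m^2/w^2)$ subsets of size $w$, called \emph{groups},
that cover all pairs in $M$. (Cut $M$ into pieces of size at most
$\lfloor w/2\rfloor$, and pad the union of each two pieces.) The \emph{design}
consists of the cubes $\cQ(M,W)$ for all windows $M$ and their groups $W$.

\begin{theorem}\label{thm:alg}
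Let $n\ge m$. The design contains $O(n^2k/\log k)$ assortments, each of size
less than $4m$. If its cubes and their facets are full, then the design
identifies the model, and Algorithm~\ref{alg:main} returns equivalent
parameters using a number of arithmetic operations polynomial in $n$ and $k$.
This condition holds for every generic model and every generic mixture. For a
generic mixture, $n$ further eigendecompositions of $k\times k$ matrices give
$(\lambda,\rho)$ up to the order of the components.
\end{theorem}

By Theorem~\ref{thm:main}(c), the numbers of assortments in
Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:alg} are optimal up to constant
factors, for the respective size limits. As in spectral learning of hidden
Markov models, the equivalent parameters returned by the algorithm may have
negative entries. They still give every choice probability through
Equation~\eqref{eq:choice}.

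\begin{algorithm}[t]
\renewcommand\algorithmicrequire{\textbf{input}}
\caption{Recovery of a $k$-state model}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The vectors $p(S)$ for the assortments in the design.
\FOR{each window $M$}
\STATE\label{st:space} For each $i\in M$, take a group $W\ni i$. Choose
$O_i\in\R^{k\times n}$ with $i$-th column $\one$ and row space
\[
 \bigcap_{l\in W\sm\{i\}}\Span\{p(M)-p(M\sm U):U\subseteq W\sm\{l\}\}.
\]
\STATE For each group $W$ and each $U\subseteq W$, solve for row vectors
$z_i(U)$:
\begin{equation}\label{eq:expand}
 p(M)-p(M\sm U)=\sum_{i\in U}z_i(U)\,O_i .
\end{equation}
\STATE For each group $W$ and each $i\in W$, solve for a row vector $\xi_i$ and
$k\times k$ matrices $R_{li}$:
\begin{equation}\label{eq:balance}
 z_i(U)=\xi_i+\sum_{l\in U\sm\{i\}}z_l(U)\,R_{li}
 \qquad\text{for all $U$ with } i\in U\subseteq W .
\end{equation}
\STATE Compute $(u_M,H_M)$ from Equation~\eqref{eq:forward}, with $(\xi,R)$ in
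place of $(\lambda,\rho)$ and $R_{ii}:=0$.
\ENDFOR
\STATE Align the bases of the windows as in Section~\ref{sec:align}, and
assemble $(u,H)$.
\RETURN the parameters given by Equation~\eqref{eq:backward}.
\end{algorithmic}
\end{algorithm}

Both proofs use coordinates in which an assortment involves only the parameters
of its own products. Define the \emph{hitting parameters} $\theta=(u,H)$ by
\begin{equation}\label{eq:forward}
  G:=(I-\rho)^{-1},\qquad H:=G\diag(G)^{-1},\qquad u:=\lambda H .
\end{equation}
Thus $H_{ii}=I$. The $(s,s')$ entry of $H_{ij}$ is the probability that the
chain started at $(i,s)$ visits $j$ and has hidden state $s'$ on the first such
visit. These are matrix versions of the conditional choice probabilities of
\citet{gh} for single products.

\begin{lemma}\label{lem:hitting}
Every $H_S$ is invertible, and
\begin{equation}\label{eq:choice}
  \pi(j,S)=\bigl(u_SH_S^{-1}\bigr)_j\,\one\qquad(j\in S).
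\end{equation}
Moreover,
\begin{equation}\label{eq:backward}
  \lambda=uH^{-1},\qquad I-\rho=\diag(H^{-1})^{-1}H^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Each principal submatrix of $\rho$ has spectral radius less than one. Hence all
principal minors of $I-\rho$ are non-zero, and by Jacobi's complementary minor
identity so are those of $G$. Let $x$ list the probabilities with which the
chain first enters $S$ at each of its states. The vector $\lambda G$ lists
expected numbers of visits, so the strong Markov property gives
$(\lambda G)_S=xG_S$. Multiplying by $\diag(G_S)^{-1}$ gives $u_S=xH_S$, which
proves Equation~\eqref{eq:choice}. Finally, $H^{-1}=\diag(G)(I-\rho)$ has
block-diagonal part $\diag(G)$.
\end{proof}

The maps in Equations~\eqref{eq:forward} and~\eqref{eq:backward} are mutually
inverse and rational over $\Q$. They commute with changes of basis, and they
preserve the property that all blocks are diagonal. So genericity and
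equivalence may be read in either system of coordinates. If $\theta$ is
generic, then so is each restriction $\theta_A:=(u_A,H_A)$.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof strategy}

We regard Equation~\eqref{eq:choice} as defining rational functions of
$\theta$, with no sign constraints on $\theta$. After applying one fixed
rational matrix at every product, we may replace $\one$ by the first coordinate
vector $v$, both in that equation and in the condition on $T_i$. Write
$\theta^T$ for the result of a change of basis. For $i\ne j$, put
\[
 Z_{ij}:=H_{ij}H_{ji},\qquad
 K_{ij}(\theta):=[\,v,\ Z_{ij}v,\ \dotsc,\ Z_{ij}^{k-1}v\,].
\]
The matrix $K_{ij}$ is invertible at a generic $\theta$, and
\begin{equation}\label{eq:krylov}
  K_{ij}(\theta^T)=T_i^{-1}K_{ij}(\theta).
\end{equation}
Thus $T_i$ is determined by the effect of $T$ on any one pair containing $i$.
In particular, the equivalence class of a generic $\theta$ has dimension
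$nk(k-1)$.

An \emph{invariant} is a rational function over $\Q$ that is constant on
equivalence classes. Choice probabilities are invariants. The Jacobian of any
collection of invariants has rank at most $d(n)$, so any $d(n)+1$ invariants
are algebraically dependent. A family of assortments has \emph{maximal rank} if
the Jacobian of its choice probabilities has rank $d(n)$ at some point.

We first prove that the families in parts (a) and (b) have maximal rank. In
each case we choose a point at which many parameters vanish and the rest are
\emph{free}, meaning algebraically independent over $\Q$. A matrix of rational
functions over $\Q$ attains its largest rank when its variables are free. So
each rank bound needed along the way may be checked at a separate special value
of the free entries.

Maximal rank gives only local uniqueness. To exclude distant solutions, we show
that a competing model must depend on the true one pair by pair, and we solve
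the resulting functional equation on three products. This passage from local
uniqueness on $n-1$ products to global uniqueness on $n$ products is suggested
by a theorem of \citet{tanigawa} on the rigidity of graphs.

\subsection{Rank of the equations from pairs and triples}

\begin{lemma}\label{lem:rank3}
There is an absolute constant $c_0$ such that the assortments of sizes two and
three have maximal rank whenever $n\ge2k^2+c_0k^{5/3}$.
\end{lemma}
\begin{proof}
Let $\kappa:=k-1$, and substitute
\[
 u_j=(1+\varepsilon^2\sigma_j,\ 0),\qquad
 H_{ij}=\begin{pmatrix}\varepsilon^2h_{ij}&\varepsilon a_{ij}\\
 \varepsilon b_{ij}&C_{ij}\end{pmatrix}\quad(i\ne j).
\]
Here $a_{ij}$ is a row and $b_{ij}$ is a column, both of length $\kappa$. Let
$h,a,b,C$ be the corresponding block matrices, with zero diagonal blocks. A
Schur complement gives $\pi(j,S)=1+\varepsilon^2\Psi(j,S)+O(\varepsilon^4)$,
where
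\[
 \Psi(j,S):=\sigma_j-\sum_{i\in S}h_{ij}
 +\sum_{i\in S}\bigl(a_S(I+C_S)^{-1}b_S\bigr)_{ij}.
\]
The rational function $(\pi-1)/\varepsilon^2$ is regular at $\varepsilon=0$, so
it suffices to find a point where the Jacobian of $\Psi$ has rank at least
$d(n)$. There are $n+n(n-1)k^2=d(n)+n\kappa^2$ variables. At $C=0$, the kernel
of this Jacobian contains the directions
\begin{equation}\label{eq:trivial}
 \dot a_{li}=a_{li}X_i,\qquad \dot b_{ij}=-X_ib_{ij},\qquad
 \dot\sigma=\dot h=\dot C=0\qquad(X_i\in\R^{\kappa\times\kappa}).
\end{equation}
We choose $a$ and $b$ so that it contains no others.

Take a kernel vector at $C=0$, and put
$\alpha_{li}:=\dot a_{li}-a_{il}\dot C_{li}$ and
$\gamma_{ij}:=\dot C_{ji}b_{ij}$. Differentiating
$\Psi(j,\{i,l,j\})-\Psi(j,\{i,j\})-\Psi(j,\{l,j\})$ gives, for distinct $i,l,j$,
\begin{equation}\label{eq:triple}
\begin{split}
 &\Gamma(i,l,j)+\Gamma(l,i,j)=\dot\sigma_j,\qquad\text{where}\\
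 &\Gamma(i,l,j):=\alpha_{li}b_{ij}+a_{li}\dot b_{ij}-a_{lj}\gamma_{ij}
 -a_{jl}\dot C_{li}b_{ij}.
\end{split}
\end{equation}

\emph{Choice of the point.}
Divide the products into $q:=\lfloor n/(3k)\rfloor$ classes with sizes between
$3k$ and $6k$. If $c_0$ is large, there is a loopless directed graph on the
classes with these two properties.
\begin{enumerate}
\item[(i)] Every out-degree is at most $2q^{2/3}$.
\item[(ii)] For any classes $A,J,J'$, not necessarily distinct, some other
class $L$ has arcs to $J$ and $J'$ and receives no arc from $A$, $J$ or $J'$.
\end{enumerate}
Indeed, include each arc independently with probability $q^{-1/3}$. The chance
of failure is at most
$q\exp(-q^{2/3}/3)+q^3\bigl(1-q^{-2/3}(1-q^{-1/3})^3\bigr)^{q-3}$, which tends
to zero. Write $l\to j$ if there is an arc from the class of $l$ to that of
$j$. Set $b_{lj}=0$ and $a_{jl}=0$ whenever $l\to j$. Let all other entries of
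the off-diagonal blocks of $a$ and $b$ be free.

\emph{Step 1: $\dot\sigma=0$, and $\dot b_{lj}=0$ whenever $l\to j$.}
Fix $j$, and let $L$ be any class with an arc to the class of $j$; one exists
by (ii). For distinct $l,l'\in L$, Equation~\eqref{eq:triple} reads
\[
 a_{l'l}\dot b_{lj}+a_{ll'}\dot b_{l'j}=\dot\sigma_j .
\]
This system has only the zero solution, as one specialization shows. Number $L$
cyclically, let $a_{l+s,l}$ be the $s$-th coordinate row for $1\le s\le\kappa$,
and set the other $a_{ll'}$ to zero. Since $|L|\ge2\kappa+2$, the pair
$\{l,l+\kappa+1\}$ gives $\dot\sigma_j=0$. The pairs $\{l,l+s\}$ then give
$\dot b_{lj}=0$.

\emph{Step 2: $\gamma=0$, and $\dot b_{ij}=-X_ib_{ij}$ for some matrices $X_i$.}
Fix $i$ in class $A$. Let $J$ be a class receiving no arc from $A$ (possibly
$A$ itself), and take $L$ as in (ii). For $l\in L$ and $j\in J\sm\{i\}$, Step~1
reduces Equation~\eqref{eq:triple} to
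\begin{equation}\label{eq:block}
 \alpha_{li}b_{ij}+a_{li}\dot b_{ij}-a_{lj}\gamma_{ij}=0 .
\end{equation}
All the coefficients $b_{ij},a_{li},a_{lj}$ here are free. Treat
$\alpha_{li},\dot b_{ij},\gamma_{ij}$ as separate unknowns. The solutions
\[
 \alpha_{li}=a_{li}X,\qquad \dot b_{ij}=-Xb_{ij},\qquad \gamma_{ij}=0
\]
form a space of dimension $\kappa^2$. To see that there are no others, choose
disjoint $\kappa$-element sets $L_0,L_1,L_2\subseteq L$ and
$J_0,J_1\subseteq J\sm\{i\}$, and specialize as follows. Set $a_{lj}=0$ if
$l\in L_0$ or $(l,j)\in L_1\times J_0$. Make each of the following lists a
basis:
\[
 (a_{li})_{l\in L_0},\quad (b_{ij})_{j\in J_0},\quad (b_{ij})_{j\in J_1},\quad
 (a_{lj})_{l\in L_1}\ \text{for } j\in J_1,\quad
 (a_{lj})_{l\in L_2}\ \text{for all } j .
\]
Consider a solution with $\alpha=0$ on $L_0$; this imposes $\kappa^2$ linear
conditions. The equations for $L_0$ give $\dot b=0$. Those for $L_1\times J_0$
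give $\alpha=0$ on $L_1$, and those for $L_1\times J_1$ give $\gamma=0$ on
$J_1$. Those for $L\times J_1$ now give $\alpha=0$, and those for $L_2$ give
$\gamma=0$. Hence the solution space of Equation~\eqref{eq:block} has dimension
at most $\kappa^2$.

The matrix $X$ is determined by the vectors $\dot b_{ij}$, $j\in J\sm\{i\}$,
and also by the vectors $\alpha_{li}$, $l\in L$. By (ii), any two choices of
$J$ share a choice of $L$. So $X=X_i$ depends only on $i$. For the remaining
$j$ we have $i\to j$, and $b_{ij}$, $\dot b_{ij}$ and $\gamma_{ij}$ all vanish.
This proves the claim. After subtracting a direction of the
form~\eqref{eq:trivial}, we may assume $\dot b=0$.

\emph{Step 3: the remaining unknowns vanish.}
Fix $i\ne l$. Equation~\eqref{eq:triple} now reads
\[
 (\alpha_{li}-a_{jl}\dot C_{li})b_{ij}+(\alpha_{il}-a_{ji}\dot C_{il})b_{lj}=0 .
\]
There are $2\kappa+2\kappa^2=2k(k-1)$ unknowns. If $j\notin\{i,l\}$ receives no
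arc from $i$ or $l$, their coefficients are, up to sign, distinct monomials in
the free entries of $a_{jl},a_{ji},b_{ij},b_{lj}$. Different $j$ use disjoint
sets of variables. Distinct monomials are linearly independent, so any
$2k(k-1)$ such equations are independent. By (i), the number available is at
least
\[
 n-2-24kq^{2/3}\ \ge\ n-2-12k^{1/3}n^{2/3}.
\]
Write $n=2k^2+n'$. For large $c_0$ and $n'\ge c_0k^{5/3}$, we have
$12k^{1/3}n^{2/3}\le20k^{5/3}+12k^{1/3}(n')^{2/3}\le n'$, so there are enough
equations. Thus $\dot C=0$ and $\alpha=0$, whence $\dot a=0$. The equations for
pairs finally give $\dot h=0$.
\end{proof}

\subsection{Rank of the equations from larger assortments}

\begin{lemma}\label{lem:rankt}
Let $\ell:=\lceil(2k)^{1/t}\rceil$. If $n\ge25(2t+3)\ell$, then the assortments
of size at most $2t+2$ have maximal rank.
\end{lemma}
\begin{proof}
Divide the products into classes of size at least $\ell\ge2$, indexed by
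$\mathbb{Z}_{2t+3}\times\mathbb{Z}_{25}$. Call the first index the
\emph{layer}. Put an arc from $(x,y)$ to $(x+1,y+\delta)$ for each
$\delta\in\{0,1,3,7,12\}$, and let products inherit the arcs of their classes.
The non-zero differences of these five numbers are distinct modulo $25$.
Consequently, each residue is an ordered sum of two of them in at most two
ways. A set of at most $2t+2$ products contains no directed cycle, and a
directed path on that many products has no additional arcs among its vertices.
Set $H_{il}=0$ for $i\ne l$ unless $i\to l$ is an arc, and let all other
parameters be free. Every $H_S$ with $|S|\le2t+2$ is then unipotent.

A \emph{walk} is a sequence $\omega=(i_0,\dotsc,i_r)$ of products in which
consecutive terms differ. It need not follow arcs. Put
\[
 \phi(\omega):=u_{i_0}H_{i_0i_1}\cdots H_{i_{r-1}i_r},\qquad
 \psi(\omega):=H_{i_0i_1}\cdots H_{i_{r-1}i_r}v,\qquad
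 f(\omega):=\phi(\omega)v .
\]
Let $(\dot u,\dot H)$ be in the kernel of the Jacobian, and let dots denote
derivatives in this direction. Expand $H_S^{-1}$ in powers of $H_S-I$, and apply
inclusion-exclusion over the subsets of $S$ that contain $j$. For
$|S|\le2t+2$, this gives
\begin{equation}\label{eq:walks}
 \sum_{\omega}(-1)^{\text{number of steps of }\omega}\,\dot f(\omega)=0,
\end{equation}
where the sum is over walks that end at $j$ and have vertex set exactly $S$.
Only walks with at most one step that is not an arc can contribute, so the sum
is finite.

We need a spanning property. Let $A_1\to\dots\to A_t\to A$ be a path of
classes, and let $i,l\in A$ be distinct. As $P$ ranges over
$A_1\times\dots\times A_t$, the vectors $(\phi(Pi),\phi(Pl))$ span $\R^{2k}$.
To see this, for $j\in A_s$ let $V_j$ be the span of $\phi$ over the paths
through $A_1,\dotsc,A_s$ that end at $j$. For $s>1$, it is the image of
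$\bigoplus_{j'\in A_{s-1}}V_{j'}$ under a matrix of new free entries. By
induction, $\dim V_j\ge\min\{k,\ell^{s-1}\}$. Hence $\bigoplus_{j\in A_t}V_j$
has dimension at least $2k$, and one more matrix of free entries maps it onto
$\R^{2k}$. In the same way, the vectors $\psi(lQ)$ span $\R^k$ as $Q$ ranges
over any $t$ classes that continue a path from the class of $l$.

\emph{Step 1: $\dot H_{il}=0$ if $i,l$ lie in different classes and $i\to l$ is
not an arc.}
We grow two paths of classes, each with $t$ arcs, one backward from the class
of $i$ and one forward from the class of $l$. We keep them disjoint and with no
arcs between them, except possibly from the class of $l$ to that of $i$. Each
extension has five candidates, and the other path has at most one class in each
layer. Its class in the candidates' layer excludes at most one candidate. Its
classes in the two adjacent layers exclude at most one and at most two, by the
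properties of differences and sums noted above. So a candidate always remains.

Choose product sequences $P$ and $Q$ along these paths. Apply
Equation~\eqref{eq:walks} to $S=P\cup\{i,l\}\cup Q$, with $j$ the last term of
$Q$. Neither $l$ nor the first term of $P$ receives an arc within $S$. A
contributing walk therefore consists of two directed paths that start at these
products. Only the one starting at $l$ can end at $j$, so the walk is $PilQ$.
Thus $\phi(Pi)\dot H_{il}\psi(lQ)=0$ for all $P$ and $Q$, and $\dot H_{il}=0$.

\emph{Step 2: $\dot H_{il}=0$ if $i,l$ lie in the same class.}
Take any path of classes with $t$ classes before this one and $t$ after it, and
form $S$ as before. No directed path in $S$ contains both $i$ and $l$. By
Step~1, only $PilQ$ and $PliQ$ contribute, so
\[
 \phi(Pi)\dot H_{il}\psi(lQ)+\phi(Pl)\dot H_{li}\psi(iQ)=0 .
\]
The spanning property gives $\dot H_{il}=\dot H_{li}=0$.

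\emph{Step 3: the direction comes from a change of basis.}
Now $\dot H$ is supported on arcs. Equation~\eqref{eq:walks} therefore gives
$\dot f(\omega)=0$ for every directed path $\omega$ on at most $2t+2$ products.
For each $i$, choose $k$ directed paths $Pi$ on $t+1$ products whose vectors
$\phi(Pi)$ form a basis. Define $X_i$ by $\dot\phi(Pi)=\phi(Pi)X_i$ on these
paths. Since $\dot f(Pi)=0$, we have $X_iv=0$. Subtract the infinitesimal
change of basis
\[
 \dot u_i=u_iX_i,\qquad \dot H_{il}=H_{il}X_l-X_iH_{il},
\]
so that $\dot\phi(Pi)=0$ on the chosen paths. For a directed path $\omega$ on
at most $t+2$ products that starts at $i$, we get
$0=\dot f(P\omega)=\phi(Pi)\dot\psi(\omega)$, and so $\dot\psi(\omega)=0$. For
each arc $i\to l$ it follows that $\dot H_{il}\psi(lQ)=\dot\psi(ilQ)=0$, so
$\dot H_{il}=0$. Likewise $\dot u_l\psi(lQ)=\dot f(lQ)=0$ for every $l$, so
$\dot u=0$. The kernel therefore has dimension at most $nk(k-1)$.
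\end{proof}

\subsection{A functional equation on three products}

We use the following description of linear maps that preserve rank one.

\begin{lemma}[\citealp{mm}]\label{lem:mm}
An invertible linear map on complex $k\times k$ matrices that sends rank-one
matrices to rank-one matrices has the form $Y\mapsto QYP$ or
$Y\mapsto QY^{\top}P$, with $P$ and $Q$ invertible.
\end{lemma}

Write $\eta_{ij}:=(H_{ij},H_{ji})$ for the parameters of a pair.

\begin{lemma}\label{lem:three}
Consider three products. Fix $u$ and $u'$, and let $H$ vary near a value at
which $(u,H)$ is generic. Suppose that $H'$ is invertible with identity
diagonal blocks, and that each $\eta'_{ij}$ is a real analytic function of
$\eta_{ij}$ alone. If $(u,H)$ and $(u',H')$ always give the same choice
probabilities for $\{1,2,3\}$, then they are equivalent at that generic value.
\end{lemma}
\begin{proof}
Let $x:=uH^{-1}$. Let $y^s$ be $H^{-1}$ times the column with $v$ in block $s$
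and zeros elsewhere. Then $\pi(s,\{1,2,3\})=x_sv$ has derivative $-x\dot Hy^s$.
Define $x'$ and $y'^s$ similarly. Restrict $H$ to a product of neighborhoods of
the three pairs on which the following hold whenever $\{i,j,l\}=\{1,2,3\}$.
\begin{enumerate}
\item[(i)] $H_{ij}$ is invertible and $x_iv\ne0$.
\item[(ii)] The blocks $y^j_j$ and $y^l_j$ are linearly independent.
\item[(iii)] The map $(\eta_{il},\eta_{jl})\mapsto(x_i,x_j,y^l_i,y^l_j)$ has a
surjective derivative.
\end{enumerate}
Each condition holds at a generic point because it holds somewhere. For (ii),
near $H=I$ we have $y^j_j\approx v$ and $y^l_j\approx-H_{jl}v$. For (iii), the
derivative at $H=I$ is
$-(u_l\dot H_{li},u_l\dot H_{lj},\dot H_{il}v,\dot H_{jl}v)$.

Fix $\eta_{ij}$ and differentiate the assumed identity with respect to it. This
gives a linear map $\Phi$, depending only on $\eta_{ij}$, such that
\begin{equation}\label{eq:tensors}
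 (y^s_jx_i,\ y^s_ix_j)=\Phi(y'^s_jx'_i,\ y'^s_ix'_j)
\end{equation}
for all $s$ and all values of the other two pairs. Let $\cR$ be the variety of
complex $k\times k$ matrices of rank at most one. By (iii), the left sides with
$s=l$ are Zariski dense in $\cR\times\cR$. They span the ambient space, so
$\Phi$ is invertible, and $\Phi^{-1}$ maps $\cR\times\cR$ into itself. By
irreducibility and dimension, it maps this variety onto itself. Since $k\ge2$,
the only singular point of $\cR$ is zero. Thus $\Phi^{-1}$ permutes the two
components $\cR\times\{0\}$ and $\{0\}\times\cR$ of the singular locus, and
hence their spans.

By Lemma~\ref{lem:mm}, $y'^s_jx'_i=QY^sP$, where $Y^s$ is $y^s_jx_i$, or
$y^s_ix_j$, or the transpose of one of these. The case, and the matrices $P$
and $Q$, depend only on $\eta_{ij}$. In a transposed case, (ii) would give the
right side different non-zero row spaces for two values of $s$. This is
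impossible, as all rows of the left side are multiples of $x'_i$. So $x'_i$ is
a non-zero multiple of $x_iP$, or else of $x_jP$. The pair $\{i,l\}$ similarly
shows that it is a non-zero multiple of $x_i\tilde P$, or else of
$x_l\tilde P$, where the case and $\tilde P$ depend only on $\eta_{il}$.

Now fix $\eta_{ij}$ and $\eta_{il}$, and vary $\eta_{jl}$. The vector $x$ stays
in the $2k$-dimensional affine space
\begin{equation}\label{eq:affine}
 x_i+x_jH_{ji}+x_lH_{li}=u_i .
\end{equation}
It fills an open subset of this space, since $\dot x=-x\dot HH^{-1}$ and the
blocks $x_j\dot H_{jl}$ and $x_l\dot H_{lj}$ are arbitrary. By (i), any two of
$x_i,x_j,x_l$ serve as coordinates on the space. The two descriptions of $x'_i$
are therefore compatible only if both use $x_i$ and $P$ is proportional to
$\tilde P$. As $P$ and $\tilde P$ depend on different pairs, both are multiples
of one constant matrix $P_i$. Using $x'_iv=x_iv\ne0$, we obtain
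\[
 x'_i=\frac{x_iv}{x_iP_iv}\,x_iP_i\qquad(i=1,2,3).
\]

Substitute this into $x'_i+x'_jH'_{ji}+x'_lH'_{li}=u'_i$, still with
$\eta_{ij}$ and $\eta_{il}$ fixed. The result is an identity of rational
functions on the complexification of the space~\eqref{eq:affine}. If $P_iv$
were not a multiple of $v$, the first term would have a pole along
$x_iP_iv=0$. The other terms can have poles only along $x_jP_jv=0$ and
$x_lP_lv=0$, which are different hyperplanes. So we may scale every $P_i$ to
satisfy $P_iv=v$. Then $x'_i=x_iP_i$, and in particular $P_i$ is real. The
identity becomes
\[
 (u_i-x_jH_{ji}-x_lH_{li})P_i+x_jP_jH'_{ji}+x_lP_lH'_{li}=u'_i
\]
for all $x_j$ and $x_l$. Hence $u'_i=u_iP_i$ and $H'_{ji}=P_j^{-1}H_{ji}P_i$.
\end{proof}

\subsection{From maximal rank to identification}

\begin{lemma}\label{lem:global}
Let $n\ge5$, and let $\cS$ be a family that contains all triples. Suppose that,
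for each $l$, the members of $\cS$ that omit $l$ have maximal rank on the
product set $\cN\sm\{l\}$. Then $\cS$ identifies every generic model.
\end{lemma}
\begin{proof}
Let $\theta$ be generic, and let $\theta'$ be any model with the same choice
probabilities on $\cS$. Let $A=\cN\sm\{l\}$, and let $g$ be a non-zero
invariant on $A$ that is defined at $\theta'$. We claim that
\begin{equation}\label{eq:algebraic}
 g(\theta')\text{ is non-zero and algebraic over }\Q(\theta_A).
\end{equation}
Maximal rank supplies a list $F$ of $d(n-1)$ algebraically independent choice
probabilities from the members of $\cS$ inside $A$. The invariant $g$ is
algebraic over $\Q(F)$. Its minimal polynomial gives an identity
$\sum_rP_r(F)g^r=0$, where the $P_r$ are polynomials over $\Q$ and $P_0\ne0$.
Evaluate this at $\theta'$. Since $F(\theta')=F(\theta)$ has algebraically
independent entries, the constant term is non-zero. This proves the claim.

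Fix a triple, say $\{1,2,3\}$, and two other products $B=\{b,b'\}$. Apply
\eqref{eq:algebraic} to the invariants
$\det[u_iZ_{ij}^{r+s}v]_{0\le r,s<k}$. Each is a non-zero polynomial divisible
by $\det K_{ij}$, so all $K_{ij}(\theta')$ are invertible. Let $\theta''$ be
obtained from $\theta'$ by the change of basis $T_i=K_{ib}(\theta')$ for
$i\ne b$ and $T_b=K_{bb'}(\theta')$. By Equation~\eqref{eq:krylov}, for
$A\supseteq B$ the entries of $\theta''_A$ are values at $\theta'$ of
invariants on $A$. So for $i,j\in\{1,2,3\}$, the entries of $\eta''_{ij}$ are
algebraic over $\Q(\theta_{\cN\sm\{l\}})$ for every $l\notin B\cup\{i,j\}$.

A minimal polynomial is unchanged by a purely transcendental extension of the
base field. The minimal polynomials of these entries over $\Q(\theta)$
therefore have coefficients in the intersection of the fields just listed,
which is $\Q(\theta_{B\cup\{i,j\}})$. Similarly, the entries of $u''_i$ are
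algebraic over $\Q(\theta_{B\cup\{i\}})$.

Choose a primitive element of the finite extension $\Q(\theta,\theta'')$ of
$\Q(\theta)$. It is a simple real root of its minimal polynomial, so the
implicit function theorem extends it to an analytic function near $\theta$.
This extends all entries of $\theta''$ to analytic functions and preserves all
rational identities over $\Q$ among $\theta$ and $\theta''$. Each extended entry
is a simple root of its own minimal polynomial, so it depends only on the
variables in that polynomial. Freeze all variables except
$\eta_{12},\eta_{13},\eta_{23}$. Lemma~\ref{lem:three} now applies, and shows
that $\theta$ and $\theta'$ are equivalent on $\{1,2,3\}$.

The triple was arbitrary. By Equation~\eqref{eq:krylov}, two triples that share
a pair containing $i$ give the same matrix $T_i$. Any two triples containing
$i$ are joined by a sequence of such overlaps. So one change of basis works for
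all products.
\end{proof}

Lemmas~\ref{lem:rank3} and~\ref{lem:rankt}, applied with $n-1$ products, and
Lemma~\ref{lem:global} prove part (b) and the first assertion of part (a), with
$c=c_0+1$.

\subsection{Total number of assortments required}

To finish part (a), let $n_0:=\lceil2k^2+ck^{5/3}\rceil$, and divide $\cN$ into
sets with sizes in $[n_0,2n_0)$. Use only the pairs and triples that meet at
most two of these sets. There are $O((n/n_0)^2n_0^3)=O(n^2k^2)$ of them. The
preceding argument applies to the hitting parameters of each set and of each
union of two sets. By Equation~\eqref{eq:krylov}, the resulting matrix $T_i$ is
determined within the set containing $i$. So the changes of basis agree.

For part (c), a family with $\sum_{S\in\cS}|S|<d(n)$ has a Jacobian of rank
less than $d(n)$. A generic model lies in the interior of the parameter set,
and the rank is constant near it. The nearby models with the same choice
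probabilities on $\cS$ thus form a manifold of dimension greater than
$nk(k-1)$. They cannot all be equivalent.

For sizes at most three and $n<2k^2$, we have
\[
 \frac1n\sum_{s=1}^3s\binom ns=1+\binom n2
 <\frac{(n-2)(n+1)}2+4\le\frac{d(n)}n .
\]
For sizes at most $2t+2\le n$, the sum of the sizes is
$n\sum_{s\le2t+1}\binom{n-1}{s}\le n(en/(2t+1))^{2t+1}$. If this is at least
$d(n)$, then $k^2\le2(en/(2t+1))^{2t}$, because $n\ge4$ and $t\ge1$. Hence
$n\ge(2t+1)k^{1/t}/(e\sqrt2)\ge tk^{1/t}/2$. Theorem~\ref{thm:main} is proved.
\hfill\qed

\section{Proof of Theorem~\ref{thm:alg}}

We return to the original basis. The minimality of $w$ gives $2^w=O(kw)$. The
design has $O(n^2/w^2)$ cubes, and hence $O(n^2k/\log k)$ assortments.

\subsection{Recovery within a single window}

For any $M\subseteq\cN$, define
\begin{equation}\label{eq:reduced}
 \xi:=u_MH_M^{-1},\qquad D:=\diag(H_M^{-1}),\qquad I-R:=D^{-1}H_M^{-1}.
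\end{equation}
By Lemma~\ref{lem:hitting} and Jacobi's identity, $D$ and every $(I-R)_U$ are
invertible. Applying Equation~\eqref{eq:forward} to $(\xi,R)$ returns
$(u_M,H_M)$. For $i\in M$, let $O_i\in\R^{k\times n}$ have $j$-th column
$(I-R)_{ij}\one$ for $j\in M$, and zero columns elsewhere. For $U\subseteq M$,
let $z(U)$ be $\xi_U((I-R)_U)^{-1}$, padded with zeros.

\begin{lemma}\label{lem:linear}
These quantities satisfy Equations~\eqref{eq:expand} and~\eqref{eq:balance}.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:balance} restates the definition of $z(U)$. The vector
$x:=\xi-z(U)(I-R)$ vanishes on $U$, and $xH_M=u_M-z(U)D^{-1}$ agrees with $u$
on $S:=M\sm U$. Hence $x_S=u_SH_S^{-1}$. Multiplying each block of $\xi-x$ by
$\one$ gives Equation~\eqref{eq:expand}.
\end{proof}

In particular, the vectors of a cube have affine dimension at most $k|W|$.
Suppose that $\cQ(M,W)$ and its facets are full. Then the $kw$ rows of the
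matrices $O_i$, $i\in W$, are linearly independent. The span indexed by $l$ in
Step~\ref{st:space} of the algorithm has dimension $k(w-1)$, so it is the sum
of the row spaces of the $O_j$ with $j\in W\sm\{l\}$. The intersection in that
step is therefore the row space of $O_i$. The algorithm chooses $T_i^{-1}O_i$
for some invertible $T_i$, and its condition on the $i$-th column says that
$T_i\one=\one$.

A change of basis sends $O_i$ to $T_i^{-1}O_i$ and $z_i(U)$ to $z_i(U)T_i$. So
we may work in the basis chosen by the algorithm. Independence of the rows
gives Equation~\eqref{eq:expand} a unique solution.

For $i\in U\subseteq W$, Lemma~\ref{lem:linear} expresses $p(M\sm U)$ as a
fixed affine function of $(z_l(U))_{l\in W\sm\{i\}}$. The facet that omits $i$
is full, so these vectors affinely span $\R^{k(w-1)}$. Hence
Equation~\eqref{eq:balance} also has a unique solution. As the groups cover all
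pairs, the algorithm recovers $(\xi,R)$, and thus $\theta_M$, up to a change of
basis.

\subsection{Combining multiple windows}\label{sec:align}

Let $i$ belong to the part $B$, and let $M\supseteq B$ be a window. Restrict
the parameters recovered for $M$ to $B$, and compute from
Equation~\eqref{eq:reduced} the matrix $O_i$ of the window $B$. It has rank
$k$. So exactly one change of basis at $i$ turns it into the matrix that the
algorithm chose when processing $B$, and a linear solve finds this change.
After these changes, all windows use the same basis at each product. Every pair
lies in a window, so we obtain $\theta^T$ for a single $T$.

All steps are linear algebra in dimensions polynomial in $n$ and $k$. Both the
fullness condition and the output depend only on the input. Any other $k$-state
model with the same input is thus equivalent to the same output, and the design
identifies the model.

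\subsection{The rank condition holds generically}

The next lemma applies to every cube of the design and to each of its facets.
It uses a code to certify a generic rank, as is done for secant varieties
\citep[see, e.g.,][]{draisma}. The code is of the kind introduced by
\citet{vt}.

\begin{lemma}\label{lem:full}
Let $|W|=r\ge2$, with $2^r\ge(2k+1)r$ and $|M\sm W|\ge kr$. Then $\cQ(M,W)$ is
full for every generic model and every generic mixture.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:linear}, fullness is the non-vanishing of a minor that is
rational in $(\xi,R)$ over $\Q$. It suffices to find one real $(\xi,R)$ with
diagonal blocks at which it holds. Write $\xi_i^s$, $R_{ij}^s$ and $z_i^s$ for
the entries belonging to the hidden state $s$.

Assign to each $(i,s)$ with $i\in W$ its own product $j\in M\sm W$. Set
$R^s_{ij}=1$ for this product and $R^s_{ij}=0$ for the others in $M\sm W$. The
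$kr$ rows of the $O_i$ are then independent. It remains to make the $kr$
functions $U\mapsto z_i^s(U)$ on the subsets of $W$ linearly independent.

Identify $W$ with $\{1,\dotsc,r\}$. At least $2kr$ subsets of $W$ are not
singletons. Among them, choose $Y_1,\dotsc,Y_k$ whose element sums agree modulo
$2r$. No two differ in exactly two elements, since $\pm i\pm l\not\equiv0$
modulo $2r$ for distinct $i,l\in W$. So the spheres
$\Sigma_s:=\{U:|U\triangle Y_s|=1\}$ are disjoint. Put
\[
 \tau_i^s:=\frac{1-2\cdot1[i\in Y_s]}{1-|Y_s|},\qquad
 \beta_i^s:=(1-\varepsilon)\tau_i^s,\qquad
 \xi_i^s:=\beta_i^s,\qquad
 R_{il}^s:=\frac{\beta_l^s}{1-\beta_i^s}
\]
for distinct $i,l\in W$ and small $\varepsilon>0$. Then
$\sum_{i\in U}\tau_i^s=1$ exactly when $U\in\Sigma_s$. The matrices $(I-R)_U$
are invertible, and substitution in Equation~\eqref{eq:balance} shows that
\[
 z_i^s(U)=1[i\in U]\,\frac{\beta_i^s(1-\beta_i^s)}{1-\sum_{l\in U}\beta_l^s}.
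\]
As $\varepsilon\to0$, the function
$\varepsilon z_i^s/(\beta_i^s(1-\beta_i^s))$ tends to
$1[i\in U]\,1[U\in\Sigma_s]$. The indicator vectors of the $r$ members of
$\Sigma_s$ are affinely independent and lie on a hyperplane that misses the
origin. They are therefore linearly independent. Since the spheres are
disjoint, the $kr$ limit functions are independent. The same holds for the
$z_i^s$ when $\varepsilon$ is small.
\end{proof}

Finally, consider a generic mixture, with output
$\hat\rho_{ij}=T_i^{-1}\rho_{ij}T_j$. For any $j\ne i$, the diagonal matrix
$\rho_{ij}\rho_{ji}$ has distinct diagonal entries. The rows of $T_i$ are thus
the left eigenvectors of $\hat\rho_{ij}\hat\rho_{ji}$, scaled to have sum one.
Their order at one product determines their order at every other, because
$T_i\hat\rho_{ij}T_j^{-1}$ must be diagonal and invertible. Undoing $T$
recovers the mixture. Theorem~\ref{thm:alg} is proved.
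\hfill\qed

\section{Discussion}\label{sec:discussion}

For generic models, identification from small assortments survives the
introduction of memory. For all models, it fails with a single bit. Consider a
customer who goes through products $1,\dotsc,n-1$ in order, visits each
independently with probability $1/2$, and remembers the parity of the number of
visits. In one model the customer then visits product $n$ exactly when the
parity is even, and in a second model exactly when it is odd. Both are
$2$-state models. If $n$ is not offered, they clearly agree. If some other
product is not offered, the parity is uniform among the customers who have not
yet purchased, and they agree again. Yet $\pi(n,\cN)$ is $2^{-(n-1)}$ in the
first model and zero in the second. This example adapts the parity automata of
\citet{kearns}.

Several questions remain. Theorem~\ref{thm:main} supplies no efficient
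algorithm, and we do not know whether recovery from triples is possible in time
polynomial in both $n$ and $k$. We have not determined the threshold on $n$ for
odd size limits above three. Special subfamilies, such as mixtures of logit
models, are allowed as competing models in both theorems, but as true models
they need separate arguments. Lastly, genericity gives no quantitative bound on
the conditioning of the equations. Finding the number of customers needed, for
instance after a small random perturbation of the parameters, is the natural
next step.

\end{document}
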